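\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}

\title{\bf Identification of principal causal effects when the principal strata and the outcome are both confounded}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Principal causal effects compare potential outcomes within groups defined by the potential values of an intermediate variable. Luo, Li, Miao and He (2022) identify these effects from two negative controls when an unmeasured variable confounds the treatment and the principal strata. Their theorem requires an unconfounded outcome within strata, monotonicity, and a bridge function. In this paper, we let the unmeasured variable affect the outcome as well. We first prove a nonparametric identification theorem that contains theirs as a special case. We then remove monotonicity under a stronger bridge condition. Finally, for categorical variables, we remove all three requirements and find the exact threshold for identification. Let the confounder, the negative control intermediate variable and the outcome have $K$, $d$ and $m\geq2$ levels, with $d\geq4$, or $d=3$ and $m\geq3$, and let the negative control exposure be complete. All four principal causal effects are identified at almost every parameter value if $K\leq2(d-2)(m-1)$. Otherwise, at almost every parameter value, none of them is identified.
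\end{abstract}

\noindent{\bf Keywords}: Bridge Function; Monotonicity; Negative Control; Principal Stratification; Unmeasured Confounding.

\section{Introduction}

A treatment often changes an intermediate variable, such as uptake or survival, before the outcome is recorded. Treated and untreated subjects who share a value of this variable need not be comparable. \citet{FR} therefore group subjects by the pair of its potential values. The groups are called principal strata, and the treatment effects within them are called principal causal effects. The complier effect of \citet{AIR} is the best known example.

Only one of the two potential values is observed, so the data are mixtures of strata. Under monotonicity, \citet{Ding} and \citet{Wang} separate the mixtures with an auxiliary variable that predicts the stratum but not the outcome within a stratum; \citet{JD} give a general theory. Without monotonicity, \citet{JDG} obtain local identification from several trials. \citet{WM} obtain identification when the transition law between the potential outcomes is common to the trials, and \citet{Tong} develop a sensitivity analysis under principal ignorability. All these results take the treatment to be unconfounded.

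For a confounded treatment, \citet{Schwartz} propose a sensitivity analysis. The work closest to ours is \citet{Luo}, whose Theorem 1 gives nonparametric identification from a pair of negative controls. In that theorem, the unmeasured confounder may affect the treatment and the stratum, but the outcome must be unconfounded given the stratum and the covariates. In a study of schooling, for example, ability could influence college attendance but have no further influence on wages. The theorem also assumes monotonicity. \citet{Luo} leave the relaxation of both restrictions open.

We draw on two strands of the literature on proxies. The first uses bridge functions \citep{Miao}, which \citet{Schott} extends to joint laws that retain the proxies. The second recovers the confounder from three conditionally independent measurements, one of which may be the outcome \citep{HS,AMR,KP,Deaner,Guo}. Neither strand settles our problem. The usual bridge functions do not separate strata. Recovery through the outcome requires the outcome to distinguish all values of the confounder, which fails in the model of \citet{Luo}. Moreover, without monotonicity, the outcome and one of the proxies generally remain dependent given the confounder in every observed group.

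In this paper, we allow one unmeasured variable to affect the treatment, the stratum and the outcome. Theorem \ref{t1} extends Theorem 1 of \citet{Luo} to this setting, for discrete or continuous variables. Theorem \ref{t2} also removes monotonicity. Theorem \ref{t3} treats categorical variables with no monotonicity, no bridge function and no restriction on how the confounder affects the outcome. It gives a necessary and sufficient condition on the numbers of levels for identification almost everywhere. Proofs are in the supplementary material.

\section{Notation and assumptions}

Let $Z$ be a binary treatment with $0<\pr(Z=1)<1$, let $S$ be a binary intermediate variable, and let $Y$ be a real outcome. Their potential values satisfy $S=S_Z$, $Y=Y_Z$ and $E|Y_z|<\infty$. The principal stratum is $G=(S_0,S_1)$. We write its values $g=(g_0,g_1)$ as $00$, $01$, $10$ and $11$, for never-takers, compliers, defiers and always-takers. For a stratum of positive probability, the target is
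\[
\Delta_g=E(Y_1-Y_0\mid G=g).
\]
We also observe a negative control exposure $A$ and a negative control intermediate variable $W$. The confounder $U$ is unobserved. All variables take values in standard Borel spaces. We work within a level of the observed covariates and omit them from the notation. Population effects follow by averaging $E\{Y_zI(G=g)\}$ and $\pr(G=g)$ over the covariates.

A quantity is \emph{identified} under a set of assumptions if it has the same value for every full law that satisfies them and gives the same law of $(Z,A,W,S,Y)$. The competing laws may use different spaces for $U$.

\begin{assumption}[Negative controls]\label{a1}
(i) $(Z,A)\indep(G,W)\mid U$; (ii) $(Z,A,W)\indep Y_z\mid(G,U)$ for $z=0,1$.
\end{assumption}

\begin{assumption}[Completeness]\label{a2}
For each $z$ and square-integrable $f(U)$, if $E\{f(U)\mid Z=z,A\}=0$ almost surely, then $f(U)=0$ almost surely.
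\end{assumption}

Assumption \ref{a1}(i) is Assumption 3 of \citet{Luo}. Assumption \ref{a2} is the condition in their Lemma S2, through which their bridge function is obtained from the data. The difference lies in Assumption \ref{a1}(ii). They require
\begin{equation}\label{old}
(Z,A,W)\indep(Y_0,Y_1)\mid G,
\end{equation}
whereas we condition on $U$ as well. Thus $Z$ and $Y_z$ may be dependent given $(G,A,W)$, which their Assumption 2(ii) forbids.

\section{Identification}

\subsection{Nonparametric identification with a confounded outcome}

We first keep monotonicity.

\begin{assumption}[Monotonicity]\label{a3}
$\pr(G=10)=0$.
\end{assumption}

Put $o_0=11$ and $o_1=00$. The \emph{pure cell} $\{Z=z,S=1-z\}$ contains only the stratum $o_z$. The \emph{mixed cell} $\{Z=S=z\}$ contains the strata $01$ and $o_{1-z}$.

We use the pure cells to measure the part of $U$ that matters for the outcome. Fix a countable list of arms $z_j\in\{0,1\}$ and bounded functions $\phi_j$. Discard $j$ if the pure cell of arm $z_j$ is empty or if $E\{\phi_j(Y)\mid Z=z_j,S=1-z_j,A\}$ is constant. This step uses only the observed law. For the retained indices, put
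\[
V_j=E\{\phi_j(Y_{z_j})\mid G=o_{z_j},U\},\qquad V=(V_j)_j.
\]
Thus $V$ is an unknown function of $U$. If no index is retained, $V$ is a constant.

\begin{assumption}[Visible outcome confounding]\label{a4}
$Y_z\indep U\mid(G,V)$ for $z=0,1$.
\end{assumption}

This assumption holds when $U$ does not affect the outcome within strata. It also holds whenever $V$ determines $U$, for example when some $V_j$ is strictly monotone in a scalar $U$. In that case, it leaves the effect of $U$ in the other strata and the other arm unrestricted. Intermediate cases are allowed, and the analyst need not know which case applies.

Let $W^*$ be a known function of $W$, such as a constant or $W$ itself. Let $\Psi$ be a fixed class of bounded functions of $W^*$ that contains $1$ and whose integrals determine a finite measure. Define
\[
\cF=\big\{q(V)\,E[\psi(W^*)I(G=g)\mid U]:\ q\text{ a monomial},\ \psi\in\Psi,\ g\in\{00,01,11\}\big\},
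\]
where the monomials include $q=1$.

\begin{assumption}[Confounding bridges]\label{a5}
For each $f\in\cF$: (i) some square-integrable $h(W)$ satisfies $E\{h(W)\mid U\}=f(U)$; (ii) for each retained $j$, some square-integrable $k(W)$ satisfies $E\{k(W)I(G=o_{z_j})\mid U\}=f(U)$.
\end{assumption}

Taking $q=\psi=1$ in (ii) and summing over $g$ shows that $\pr(G=o_{z_j}\mid U)>0$, so $V_j$ is well defined. For categorical variables, Assumption \ref{a5} holds if the matrices $\pr(W\mid U)$ and $\pr(W,G=o_{z_j}\mid U)$ have rank equal to the number of levels of $U$. Write
\[
\eta_g(z,A,W^*,V)=\pr(G=g\mid Z=S=z,A,W^*,V).
\]

\begin{theorem}\label{t1}
Under Assumptions \ref{a1}--\ref{a5}, the following statements hold.
\begin{itemize}
\item[(i)] The joint law of $(V,G,Z,A,W^*)$ is identified.
\item[(ii)] Suppose that, for each $z$ and almost every $v$ given $Z=S=z$, the two functions
\begin{equation}\label{rel}
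\eta_{01}(z,A,W^*,v),\qquad\eta_{o_{1-z}}(z,A,W^*,v)
\end{equation}
are linearly independent under the law of $(A,W^*)$ given $Z=S=z$ and $V=v$. Then the laws of $(G,Y_0)$ and $(G,Y_1)$ are identified, and so are the principal causal effects.
\item[(iii)] Conversely, let $W^*=W$. Suppose that, for some $z$ and a set of $v$ of positive probability given $Z=S=z$, the functions \eqref{rel} are nonzero and linearly dependent, and $Y$ is nondegenerate given $Z=S=z$ and $V=v$. Then $\Delta_{01}$ is not identified.
\end{itemize}
\end{theorem}

Theorem 1 of \citet{Luo}, with a square-integrable bridge obtained as in their Lemma S2, is the case in which $V$ and $W^*$ are constant. Indeed, under \eqref{old}, we may redraw $(Y_0,Y_1)$ from its law given $G$, independently of everything else. This changes neither the observed law nor $\Delta_g$. Assumptions \ref{a1}(ii) and \ref{a4} then hold, and no index is retained. With $\Psi=\{1\}$, the class $\cF$ consists of the three functions $\pr(G=g\mid U)$. Hence Assumption \ref{a5} becomes their Assumption 4, and the condition in (ii) becomes their condition (4).

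Part (i) is constructive. Let $T_zf=E\{f(U)\mid Z=z,A\}$. For $f\in\cF$ and square-integrable $h$ and $k$, we show that
\begin{align}
E\{h(W)\mid Z=z,A\}=T_zf&\ \Longrightarrow\ T_{1-z}f=E\{h(W)\mid Z=1-z,A\},\label{r1}\\
E\{k(W)I(S\neq z)\mid Z=z,A\}=T_zf&\ \Longrightarrow\nonumber\\
T_z(V_jf)&=E\{k(W)\phi_j(Y)I(S\neq z)\mid Z=z,A\},\label{r2}
\end{align}
where $z=z_j$ in \eqref{r2}. Alternating the two rules yields all moments of $V$. The next example shows that scalar negative controls can suffice for a continuous confounder.

\begin{example}\label{ex}
Let $U$ be real, $0<\pr(Z=1\mid U)<1$, $A=U+\varepsilon_A$ and $W=U+\beta_G+\varepsilon_W$. The errors are standard normal and standard Laplace, respectively, and are independent of each other and of $(U,Z,G)$. The $\beta_g$ are distinct, and Assumptions \ref{a1} and \ref{a3} hold. Let $C_b^2$ denote the bounded functions with two bounded continuous derivatives. Suppose that the three functions $\pr(G=g\mid U=u)$ belong to $C_b^2$ and have positive infima, one of which exceeds $1/2$. Suppose also that $E\{\phi(Y_0)\mid G=11,U=u\}$ belongs to $C_b^2$ and is strictly monotone, for a known bounded $\phi$. Then Theorem \ref{t1}(ii) applies, whatever the remaining outcome laws given $(G,U)$ may be.
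\end{example}

Assumption \ref{a4} cannot simply be deleted from the theorem.

\begin{proposition}\label{p1}
There are full laws with binary $U$, $A$, $W$ and $Y$ that satisfy Assumptions \ref{a1}--\ref{a3} and \ref{a5} and the condition of Theorem \ref{t1}(ii) with $W^*=W$, and that give the same observed law but different values of $\Delta_{11}$.
\end{proposition}

\subsection{Nonparametric identification without monotonicity}

We now drop Assumptions \ref{a3} and \ref{a4}. In exchange, $W$ must carry enough information about the stratum. In this subsection, assume that $E(Y_z^2)<\infty$.

\begin{assumption}[Stratum bridges]\label{a6}
There are square-integrable $b_z(W)$ and $h_{zgr}(W)$ such that, for all $z$, $g$ and $r\in\{0,1\}$,
\[
E\{b_z(W)\mid G,U\}=S_z,\qquad E\{h_{zgr}(W)\mid U\}=E\{Y_z^rI(G=g)\mid U\}.
\]
\end{assumption}

\begin{assumption}[Outcome relevance]\label{a7}
For each $z$ and almost every $u$, two different strata that share the value of $S_z$ and have positive probability given $U=u$ have different laws of $Y_z$ given $U=u$.
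\end{assumption}

\begin{theorem}\label{t2}
Under Assumptions \ref{a1}, \ref{a2}, \ref{a6} and \ref{a7}, the equations
\begin{equation}\label{b}
E\{b_z(W)-S\mid Z=z,S,Y,A\}=0\qquad(z=0,1)
\end{equation}
have square-integrable solutions. For any such solutions, put
\[
D_{zg}=I(S=g_z)\big[g_{1-z}b_{1-z}(W)+(1-g_{1-z})\{1-b_{1-z}(W)\}\big].
\]
Then the equations
\begin{equation}\label{h}
E\{h_{zgr}(W)-Y^rD_{zg}\mid Z=z,A\}=0
\end{equation}
have square-integrable solutions, and any such solutions give
\[
\pr(G=g)=E\{h_{1g0}(W)\},\qquad
\Delta_g=\frac{E\{h_{1g1}(W)-h_{0g1}(W)\}}{E\{h_{1g0}(W)\}}.
\]
\end{theorem}

The function $b_z$ is learned in arm $z$, where $S_z$ is observed, and it stands in for $S_z$ in the other arm. For categorical $U$, Assumption \ref{a6} holds if the laws of $W$ given the possible values of $(G,U)$ are linearly independent.

\subsection{The exact threshold for categorical variables}

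We next keep only Assumptions \ref{a1} and \ref{a2}. Let $U$, $W$ and $Y$ take $K$, $d$ and $m\geq2$ values. Let $A$ take finitely many values, and at least $K$, as completeness requires. The parameters are
\begin{gather*}
p(u,z,a)=\pr(U=u,Z=z,A=a),\qquad t_g(u)=\pr(W=\cdot\,,G=g\mid U=u),\\
F_{zg}(u)=\pr(Y_z=\cdot\mid G=g,U=u).
\end{gather*}
They range over a product of simplices, and ``almost every'' refers to Lebesgue measure on this product. Assumption \ref{a2} holds at almost every parameter value.

\begin{theorem}\label{t3}
Suppose that $d\geq4$, or that $d=3$ and $m\geq3$. Put
\[
K^*=2(d-2)(m-1).
\]
Under Assumptions \ref{a1} and \ref{a2}, the following statements hold.
\begin{itemize}
\item[(i)] If $K\leq K^*$, then at almost every parameter value the laws of $(G,Y_0)$ and $(G,Y_1)$, and all four principal causal effects, are identified. The value of $K$ need not be known.
\item[(ii)] If $K>K^*$, then at almost every parameter value none of the four principal causal effects is identified, even if $K$ is known.
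\end{itemize}
\end{theorem}

The usual rank condition for a bridge function needs $d\geq K$. Since $K^*\geq d$, part (i) covers every such design within the scope of the theorem, with defiers and outcome confounding both present. It also covers designs with $d<K$. A binary outcome and a ten-level $W$ handle up to $16$ levels of $U$, and a ternary $W$ handles any $K$ once $m\geq\max(3,1+K/2)$. Identification in (i) is global, in contrast to the local result of \citet{JDG}, whose setting corresponds to $K=1$.

In each arm, the data determine the linear span of the $K$ laws of $(W,S,Y)$ given $U$. We show that no other latent class has its two laws in these two spans. This is a version, for two coupled spans, of the trisecant lemma \citep{CC}, which \citet{DD} apply to matrix factorizations. The coupling matters: for a binary outcome, the model places no restriction on a latent class in either arm alone.

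\section{Estimation}

In the setting of Theorem \ref{t3}, an independent sample has a multinomial likelihood with cell probabilities
\[
\pr(Z=z,A=a,W=w,S=s,Y=y)=\sum_{u=1}^Kp(u,z,a)\sum_{g:\,g_z=s}\{t_g(u)\}_w\{F_{zg}(u)\}_y.
\]
Let $\widehat\Delta_g$ be the value of $\Delta_g$ at a maximizer of this likelihood.

\begin{proposition}\label{p2}
Under the conditions of Theorem \ref{t3}(i), with $K$ known, $\widehat\Delta_g$ is consistent and asymptotically normal at almost every parameter value.
\end{proposition}

\section{Discussion}

A pair of negative controls can identify principal causal effects even when the unmeasured confounder affects the outcome. The three theorems have different scopes. Theorem \ref{t1} holds at every law in its model and includes the main theorem of \citet{Luo}, but it keeps monotonicity. Theorem \ref{t2} removes monotonicity and asks more of $W$. Theorem \ref{t3} makes the fewest structural assumptions, but it is restricted to categorical variables and excludes a null set. In particular, it says nothing about laws that satisfy monotonicity or \eqref{old} exactly. It also does not cover $d=2$ or $(d,m)=(3,2)$.

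Throughout, the negative controls have no direct effect on the outcome. \citet{Luo} allow such effects under linear or probit models, and we have not combined that relaxation with outcome confounding. We have also not studied nonparametric estimation based on \eqref{r1}--\eqref{r2}, which involves a sequence of ill-posed equations.

\newpage
\appendix
\section*{Supplementary Material}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

Section \ref{s1} proves the nonparametric results. Section \ref{s2} proves the results for categorical variables.

\section{Proofs of the nonparametric results}\label{s1}

\subsection{A lemma}

\begin{lemma}\label{l1}
Suppose that Assumptions \ref{a1} and \ref{a2} hold.
\begin{itemize}
\item[(a)] We have $(Z,A)\indep(G,W,Y_z)\mid U$, $W\indep(Z,A,Y_z)\mid(G,U)$ and $\pr(Z=z\mid U)>0$ almost surely.
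\item[(b)] Let $R$ be an integrable function of $(U,G,W,Y_z)$, and let $E(R\mid U)$ and $f(U)$ be square-integrable. Then $E(R\mid Z=z,A)=T_zf$ if and only if $E(R\mid U)=f(U)$.
\end{itemize}
\end{lemma}

\begin{proof}
Assumption \ref{a1}(ii) gives $(Z,A)\indep Y_z\mid(G,U,W)$ and $W\indep Y_z\mid(G,U,Z,A)$. Combining each with Assumption \ref{a1}(i) gives the two independences. Positivity follows from Assumption \ref{a2} applied to the indicator of $\{\pr(Z=z\mid U)=0\}$. The first independence gives $E(R\mid Z=z,A)=E\{E(R\mid U)\mid Z=z,A\}$, so (b) follows from Assumption \ref{a2}.
\end{proof}

\subsection{The proof of Theorem \ref{t1}}

\begin{proof}[Proof of (i)]
We first verify the two rules. By Lemma \ref{l1}(b), the premise of \eqref{r1} is equivalent to $E\{h(W)\mid U\}=f(U)$. This equation has a solution by Assumption \ref{a5}(i), and it implies the conclusion of \eqref{r1}.

Under monotonicity, $\{S_z\neq z\}=\{G=o_z\}$. The premise of \eqref{r2} is therefore equivalent to $E\{k(W)I(G=o_z)\mid U\}=f(U)$, which has a solution by Assumption \ref{a5}(ii). For any solution, $W\indep Y_z\mid(G,U)$ gives
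\[
E\{k(W)\phi_j(Y_z)I(G=o_z)\mid U\}=V_j\,E\{k(W)I(G=o_z)\mid U\}=V_jf(U).
\]
This proves \eqref{r2}.

Next we show that $T_0f$ and $T_1f$ are identified for every $f\in\cF$, by induction on the degree of $q$. For $q=1$ and $g=o_z$, we have $T_zf=E\{\psi(W^*)I(S\neq z)\mid Z=z,A\}$, and \eqref{r1} gives $T_{1-z}f$. The case $q=1$, $g=01$ follows by subtraction from $E\{\psi(W^*)\mid Z,A\}$. If the claim holds for $f$, then \eqref{r2} identifies $T_{z_j}(V_jf)$. Since $V_jf\in\cF$, rule \eqref{r1} then identifies $T_{1-z_j}(V_jf)$. This completes the induction.

By Assumption \ref{a1}(i), we have now identified
\[
E\{q(V)\psi(W^*)I(G=g,Z=z,A\in B)\}
\]
for all $q$, $\psi$, $g$, $z$ and measurable $B$. The vector $V$ lies in a known countable product of compact intervals. By the Stone--Weierstrass theorem, polynomials are dense in the continuous functions on this product. Hence the finite signed measure $E\{I(V\in\cdot)\psi(W^*)I(G=g,Z=z,A\in B)\}$ is identified. Since $\Psi$ determines finite measures, (i) follows.
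\end{proof}

\begin{proof}[Proof of (ii)]
Take a second full law that satisfies the assumptions and has the same observed law. For bounded $\phi$, let $\mu_g(v)=E\{\phi(Y_z)\mid G=g,V=v\}$, and let $\mu'_g(v)$ be its counterpart under the second law. Choose bounded versions and put $\delta_g=\mu_g-\mu'_g$.

Assumptions \ref{a1}(ii) and \ref{a4} give $Y_z\indep(Z,A,W,U)\mid(G,V)$. Therefore
\[
E\{\psi(W^*)\phi(Y)I(S=s)\mid Z=z,A\}=E\{\psi(W^*)\mu_G(V)I(S_z=s)\mid Z=z,A\}.
\]
The same identity holds under the second law with $\mu'$. By (i), the two laws agree on $(V,G,Z,A,W^*)$. Subtracting and applying Lemma \ref{l1}(b), we obtain, under the first law,
\[
E\{\psi(W^*)\delta_G(V)I(S_z=s)\mid U\}=0\qquad(\psi\in\Psi).
\]
By Assumption \ref{a1}(i), this remains true when we condition on $(U,Z,A)$, and hence when we condition on $(V,Z,A)$. Since $\Psi$ determines finite measures,
\[
E\{\delta_G(V)I(S_z=s)\mid V,Z,A,W^*\}=0.
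\]
In the pure cell of arm $z$, this gives $\delta_{o_z}(V)=0$. In the mixed cell, it gives
\[
\eta_{01}(z,A,W^*,V)\delta_{01}(V)+\eta_{o_{1-z}}(z,A,W^*,V)\delta_{o_{1-z}}(V)=0.
\]
Conditioning on $V=v$ and using linear independence shows that both coefficients vanish. Thus $\delta_G(V)=0$ almost surely on $\{Z=z\}$. Since $\pr(Z=z\mid G,U)=\pr(Z=z\mid U)>0$, it vanishes almost surely. The two laws therefore agree on $E\{\phi(Y_z)I(G=g)\}=E\{\mu_g(V)I(G=g)\}$ for every bounded $\phi$.
\end{proof}

\begin{proof}[Proof of (iii)]
Let $B$ be the given set of values of $v$. The two functions in \eqref{rel} sum to one. For $v\in B$, linear dependence therefore gives $\eta_{01}(z,A,W,v)=e(v)\in(0,1)$. Let $H_v$ be the law of $Y$ given $Z=S=z$ and $V=v$. Since the mixing weights do not depend on $(A,W)$, this law is unchanged by further conditioning on $(A,W)$.

Shrink $B$, keeping its probability positive, so that $\int|y|\,dH_v$ is bounded on $B$. Put $r_v(y)=(\tanh y-\int\tanh dH_v)/2$. Keep the law of $(U,Z,A,W,G)$. For $x\in[-1,1]$ and $v\in B$, replace the laws of $Y_z$ given $(G=01,V=v)$ and given $(G=o_{1-z},V=v)$ by
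\[
[1+x\{1-e(v)\}r_v]\,H_v\qquad\text{and}\qquad\{1-xe(v)r_v\}\,H_v,
\]
respectively. Keep all other outcome laws, and draw $Y_0$ and $Y_1$ independently given $(G,V)$.

The new laws are probability measures whose mixture is $H_v$, so the observed law is unchanged. The outcome laws in the pure cells are also unchanged. Hence $V$ is unchanged and Assumptions \ref{a1}--\ref{a5} still hold. Finally, $E\{Y_zI(G=01)\}$ is affine in $x$, with slope
\[
\tfrac12E\big[I(G=01,V\in B)\{1-e(V)\}\operatorname{cov}_{H_V}(Y,\tanh Y)\big]>0.
\]
Thus $\Delta_{01}$ varies with $x$.
\end{proof}

\subsection{The verification of Example \ref{ex}}

Take the single pair $(z_1,\phi_1)=(0,\phi)$, $W^*=W$ and $\Psi=\{\cos(tw),\sin(tw):t\in\mathbb R\}$. Assumption \ref{a2} holds because convolution with a normal density is injective on finite signed measures. By Lemma \ref{l1}(b) and strict monotonicity, the index is retained. Since $V$ determines $U$, Assumption \ref{a4} holds. Since the $\beta_g$ are distinct, $\eta_{01}$ is not constant in $W$ given $U$, so the functions \eqref{rel} are linearly independent.

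It remains to check Assumption \ref{a5}. Write $\pi_g(u)=\pr(G=g\mid U=u)$, and note that $\cF\subset C_b^2$. For $\rho\in C_b^2$, integration by parts gives $E\{(\rho-\rho'')(x+\varepsilon_W)\}=\rho(x)$. Thus $k=\rho-\rho''$ satisfies part (ii) when $\rho(u+\beta_{11})=f(u)/\pi_{11}(u)$.

For part (i), we need $\rho\in C_b^2$ with $\sum_g\pi_g(u)\rho(u+\beta_g)=f(u)$. Divide by the $\pi_g$ whose infimum exceeds $1/2$, and shift the argument. The equation becomes $\rho+L\rho=\tilde f$, where $L$ is a sum of shifts with nonnegative coefficients in $C_b^2$ whose sum is at most some $r<1$. In the norm $\|\rho\|_\infty+\lambda\|\rho'\|_\infty+\lambda^2\|\rho''\|_\infty$, the product rule gives $\|L\|\leq r+O(\lambda)$. This is less than one for small $\lambda>0$, so the Neumann series gives a solution. Take $h=\rho-\rho''$.

\subsection{The proof of Proposition \ref{p1}}

\begin{proof}
For $\epsilon\in[1/10,1/4]$, let $U$, $Z$ and $G$ be independent and uniform on $\{1/2\pm\epsilon\}$, $\{0,1\}$ and $\{00,01,11\}$. Given these variables, let $A,W,Y_0,Y_1\in\{-1,1\}$ be independent, with respective means
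\[
\frac{U-1/2}{100\epsilon^2},\qquad UI(G\neq01),\qquad0,\qquad\frac{I(G=11)-I(G=01)}{8U}.
\]
Assumptions \ref{a1} and \ref{a3} hold, and no index is retained. Both $A$ and $W$ are associated with the binary variable $U$, which gives Assumptions \ref{a2} and \ref{a5}. In each mixed cell, $W$ has mean $0$ among compliers and $1/2$ in the other stratum. Hence the functions \eqref{rel} are linearly independent.

For $i,j\in\{0,1\}$, the moments $E\{W^iY_z^jI(S_z=s)\mid U\}$ are affine in $U$, with coefficients free of $\epsilon$. The only nonzero one with $j=1$ is $E(WY_1S_1\mid U)=1/24$. The observed law is therefore determined by $E(A)=0$, $E(U)=1/2$ and $E(AU)=1/100$, and does not depend on $\epsilon$. However, $\Delta_{11}=E\{1/(8U)\}=1/(4-16\epsilon^2)$.
\end{proof}

\subsection{The proof of Theorem \ref{t2}}

\begin{proof}
Since $W\indep(Z,A,Y_z)\mid(G,U)$, the function $b_z$ in Assumption \ref{a6} solves \eqref{b}. Conversely, let $b_z$ be any square-integrable solution, and put
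\[
\delta_g(U)=E[\{b_z(W)-S_z\}I(G=g)\mid U].
\]
Apply Lemma \ref{l1}(b) to $R=\{b_z(W)-S_z\}I(S_z=s,Y_z\leq y)$ and $f=0$. Using $W\indep Y_z\mid(G,U)$, we obtain
\[
\sum_{g:\,g_z=s}\delta_g(U)\,\pr(Y_z\leq y\mid G=g,U)=0
\]
almost surely, simultaneously for all rational $y$. If a stratum has probability zero given $U$, then its $\delta_g(U)$ is zero. Two different distribution functions are linearly independent, so Assumption \ref{a7} makes the remaining $\delta_g(U)$ zero. Hence $E\{b_z(W)\mid G,U\}=S_z$ for both $z$.

Let $\widetilde D_{zg}$ be $D_{zg}$ with $S$ replaced by $S_z$. Then $E(\widetilde D_{zg}\mid G,U,Y_z)=I(G=g)$, and so
\[
E(Y_z^r\widetilde D_{zg}\mid U)=E\{Y_z^rI(G=g)\mid U\}.
\]
By Lemma \ref{l1}(b), equation \eqref{h} is therefore equivalent to the second equation of Assumption \ref{a6}. It has a solution, and every solution satisfies $E\{h_{zgr}(W)\}=E\{Y_z^rI(G=g)\}$.
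\end{proof}

\section{Proofs for categorical variables}\label{s2}

\subsection{Lemmas}

A latent class has parameter $\theta=(t_g,F_{zg})_{z,g}$. We allow complex entries, and let $\Theta$ be the affine space defined by $\sum_g\one^\T t_g=1$ and $\one^\T F_{zg}=1$. Its dimension is $N=4d-1+8(m-1)$. The conditions of Theorem \ref{t3} give
\begin{equation}\label{count}
4dm=N+2K^*+1,\qquad K^*\geq d.
\end{equation}
The law of $(W,S_z,Y_z)$ in the class is
\[
M_z(\theta)=(M_{z0},M_{z1})\in\mathbb C^{2dm},\qquad M_{zs}=\sum_{g:\,g_z=s}t_gF_{zg}^\T.
\]
The entries of $M_z$ sum to one. A linear functional of $M_z(\theta)$ is a polynomial
\[
P_z(\theta)=\sum_gt_g^\T\Lambda_{zg_z}F_{zg},
\]
where $\Lambda_{z0}$ and $\Lambda_{z1}$ are $d\times m$ matrices. Let $\cP_z$ be the space of these polynomials; it contains the constants. Put $\cW=\{\lambda^\T\sum_gt_g:\lambda\in\mathbb C^d\}$ and $\pi_g(\theta)=\one^\T t_g$.

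We write $\nabla$ for the derivative along $\Theta$. If $P_0+P_1$ and its derivative both vanish at $\theta$, then
\begin{equation}\label{sing}
\Lambda_{0g_0}F_{0g}+\Lambda_{1g_1}F_{1g}=0,\qquad t_g^\T\Lambda_{zg_z}\in\mathbb C\one^\T\qquad\text{for all }z,g.
\end{equation}
Indeed, differentiation in $t$ shows that the first expression equals $c\one$ for a constant $c$ common to all $g$, and then $c=(P_0+P_1)(\theta)=0$. Differentiation in $F_{zg}$ gives the second statement.

A property holds at \emph{general} points if it holds outside a proper algebraic subset. The real points of such a subset form a Lebesgue null set. We use two standard facts \citep[Lectures 3, 11 and 14]{Harris}.
\begin{itemize}
\item[(F1)] A polynomial image of a constructible set is constructible and has no larger dimension. If the image has dimension at most $a$ and the fibres have dimension at most $b$, the set has dimension at most $a+b$. In particular, if a constructible family of subsets of an affine space has dimension at most $r$, and each member has codimension greater than $r$, then a general point lies in no member.
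\item[(F2)] A regular map between irreducible complex varieties with dense image has surjective derivative on a dense open set of smooth points.
\end{itemize}

\begin{lemma}\label{l2}
For general $\theta$, no other point of $\Theta$ has the same value of $(M_0,M_1)$, and the derivative of $(M_0,M_1)$ at $\theta$ has rank $N$.
\end{lemma}

\begin{proof}
For general $\theta$, any three of the $t_g$ are linearly independent, and so are $F_{zg}$ and $F_{zg'}$ for $g\neq g'$. Then $M_{zs}$ has rank two, with column space $\Pi_{zs}=\operatorname{span}\{t_g:g_z=s\}$.

Let $\theta'$ give the same matrices. Rank two forces $t'_g\in\Pi_{0g_0}\cap\Pi_{1g_1}=\mathbb Ct_g$. The equation $M_{zs}\one=\sum_{g:g_z=s}t_g=\sum_{g:g_z=s}t'_g$ then gives $t'_g=t_g$. Linear independence gives $F'_{zg}=F_{zg}$. By (F1), the image of $(M_0,M_1)$ has dimension $N$, and (F2) gives the rank.
\end{proof}

\begin{lemma}\label{l3}
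\begin{itemize}
\item[(a)] We have $\dim\cP_z=2dm$, $\cP_0\cap\cP_1=\cW$ and $\pi_g\notin\cP_0+\cP_1$.
\item[(b)] The common zeros of two linearly independent elements of $\cP_0+\cP_1+\mathbb C\pi_g$ have codimension at least two.
\item[(c)] If $P_0\in\cP_0$ and $P_1\in\cP_1$ are linearly independent, then
\[
\Sigma=\{\theta:P_0=P_1=0,\ \nabla P_0+\rho\nabla P_1=0\text{ for some }\rho\neq0\}
\]
has codimension at least three.
\end{itemize}
\end{lemma}

\begin{proof}
(a) At a class concentrated on $(W,G,Y_0,Y_1)=(w,g,y_0,y_1)$, the polynomial $P_z$ equals $\Lambda_{zg_z}(w,y_z)$. This gives the dimension. It also shows that $P_0=P_1$ only if these entries depend on $w$ alone. For fixed $(w,y_0,y_1)$, summing the values over the four strata with signs $(-1)^{g_0+g_1}$ annihilates $\cP_0+\cP_1$ but not $\pi_g$.

(b) It suffices to show that each nonconstant element $Q$ is irreducible. It has degree at most one in $t=(t_g)$ and at most one in $F=(F_{zg})$. A nontrivial factorization can thus be written as $Q=(\sum_g\alpha_g^\T t_g)\beta(F)$, with $\beta$ nonconstant. The representation of $Q$ as a linear form in $t$ is unique, and its coefficient of $t_g$ involves only $F_{0g}$ and $F_{1g}$.

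Suppose that $\beta$ depends on $F_{zg}$. Then so does $Q$, and $\Lambda_{zg_z}$ has two different columns. Let $g'$ be the other stratum with $g'_z=g_z$. The coefficient of $t_{g'}$ then depends on $F_{zg'}$, so $\alpha_{g'}\neq0$. But this coefficient is $\alpha_{g'}\beta(F)$, which depends on $F_{zg}$, a contradiction.

(c) Fix $\rho\neq0$ and apply \eqref{sing} to $P_0+\rho P_1$. If every $\Lambda_{zs}$ has equal columns, the first equations in \eqref{sing} do not involve $\theta$ and imply that $P_0+\rho P_1$ is the zero polynomial. So there is no solution in this case.

Otherwise, two columns of some $\Lambda_{zs}$ differ by a vector $\lambda\neq0$. For each of the two strata with $g_z=s$, equation \eqref{sing} gives $\lambda^\T t_g=0$ and a nontrivial affine equation in $(F_{0g},F_{1g})$. These four equations involve disjoint sets of affine coordinates of $\Theta$, because the normalization of $t$ can be solved for an entry belonging to a third stratum. The solutions thus have codimension at least four. By (F1), their union over $\rho$ has codimension at least three.
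\end{proof}

Given $\theta_1,\dots,\theta_K$, we call a polynomial \emph{null} if it vanishes at all of them.

\begin{lemma}\label{l4}
Let $K\geq K^*$, and let $(\theta_1,\dots,\theta_K)$ be general. For $P_0\in\cP_0$ and $P_1\in\cP_1$, the following statements hold.
\begin{itemize}
\item[(a)] If $P_0$ and $P_1$ are null and both nonzero, they are linearly independent.
\item[(b)] If $P_z$ is null and nonzero, then $\nabla P_z(\theta_u)\neq0$ for every $u$.
\item[(c)] If $P_0$ and $P_1$ are null and both nonzero, then $\nabla P_0(\theta_u)$ and $\nabla P_1(\theta_u)$ are proportional for at most one $u$.
\item[(d)] Let $K>K^*$, let $g$ be a stratum, and let $\epsilon\in\mathbb C$. If $Q_0=P_0-\epsilon\pi_g$ and $Q_1=P_1+\epsilon\pi_g$ are null and $\nabla(P_0+P_1)(\theta_1)=0$, then $P_0=P_1=0$ and $\epsilon=0$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) No nonzero element of an $r$-dimensional space of polynomials vanishes at $r$ general points. If $P_0$ and $P_1$ were proportional, they would lie in $\cW$, which has dimension $d\leq K$.

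(b) By symmetry, take $u=1$, and fix a general $\theta_1$. Suppose that $P_z$ and its derivative vanish there. Then \eqref{sing} gives $\Lambda_{zg_z}F_{zg}=0$ and $t_g^\T\Lambda_{zg_z}=c_g\one^\T$. Multiplying the second equation by $F_{zg}$ gives $c_g=0$. Thus each $\Lambda_{zs}$ annihilates a fixed two-dimensional space on each side. Such $P_z$ form a space of dimension at most $2(d-2)(m-2)\leq K^*-2$. For each nonzero one, vanishing at $\theta_2,\dots,\theta_K$ is a condition of codimension at least $K-1$. Now apply (F1).

(c) By symmetry, suppose that proportionality holds at $u=1$ and $u=2$. By (b), we can rescale $P_1$ so that
\begin{equation}\label{normal}
P_0(\theta_1)=P_1(\theta_1)=0,\qquad\nabla(P_0+P_1)(\theta_1)=0.
\end{equation}
Fix a general $\theta_1$. The $N$ derivative conditions are independent by Lemma \ref{l2}. The two value conditions are independent of them, since each $\cP_z$ contains the constants. By \eqref{count}, the solutions of \eqref{normal}, up to a common scalar, form a family of dimension $2K^*-2$.

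By (a), we need only consider linearly independent pairs. For each such pair, $\theta_2$ must lie in $\Sigma$, and $\theta_3,\dots,\theta_K$ must be common zeros. By Lemma \ref{l3}, this condition has codimension at least $3+2(K-2)>2K^*-2$. Apply (F1).

(d) Fix a general $\theta_1$. As in (c), the nonzero triples $(P_0,P_1,\epsilon)$ with $Q_0(\theta_1)=Q_1(\theta_1)=0$ and $\nabla(P_0+P_1)(\theta_1)=0$ form, up to a scalar, a family of dimension $2K^*-1$. If $Q_0$ and $Q_1$ are linearly independent, their vanishing at the other points has codimension at least $2(K-1)\geq2K^*$. This case is excluded by (F1).

Hence $\alpha Q_0+\beta Q_1=0$ for some $(\alpha,\beta)\neq0$, and Lemma \ref{l3}(a) gives $(\alpha-\beta)\epsilon=0$. If $\epsilon\neq0$, then $P_0=-P_1\in\cW$. In that case, $Q_0$ is a nonzero null element of $\cW+\mathbb C\pi_g$. This is impossible, because that space has dimension $d+1\leq K$. So $\epsilon=0$. By (a), one of $P_0$ and $P_1$ is zero, and by (b) so is the other.
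\end{proof}

The next lemma is the coupled trisecant statement. Its proof uses the classical device of differentiating a secant relation, as in Terracini's lemma; see \citet{CC}. Let $e_u$ denote the $u$th unit vector.

\begin{lemma}\label{l5}
Let $K\leq K^*$, and let $(\theta_1,\dots,\theta_K)$ be general. If $\theta'\in\Theta$ and $c_0,c_1\in\mathbb C^K$ satisfy
\begin{equation}\label{sec}
M_z(\theta')=\sum_{u=1}^Kc_{zu}M_z(\theta_u)\qquad(z=0,1),
\end{equation}
then $c_0=c_1=e_u$ and $\theta'=\theta_u$ for some $u$.
\end{lemma}

\begin{proof}
By appending general points with zero coefficients, we may assume that $K=K^*$. Consider the solutions $(\theta_1,\dots,\theta_K,\theta',c_0,c_1)$ of \eqref{sec} for which $(c_0,c_1)$ is none of the pairs $(e_u,e_u)$. Suppose, for a contradiction, that their projection to $\Theta^K$ is dense. By (F2), some irreducible component has a smooth point at which the projection has surjective derivative and the conclusions of Lemma \ref{l4} hold.

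At this point, choose $(P_0,P_1)\neq(0,0)$ such that both polynomials are null and $\nabla(P_0+P_1)(\theta')=0$. This is possible because these are $2K^*+N=4dm-1$ homogeneous linear conditions on a space of dimension $4dm$.

Differentiate \eqref{sec} along a tangent vector, apply the functional that defines $P_z$, and sum over $z$. The terms containing $\dot\theta'$ and $\dot c_{zu}$ vanish by the choice of $(P_0,P_1)$. Since $(\dot\theta_1,\dots,\dot\theta_K)$ is arbitrary,
\begin{equation}\label{tan}
c_{0u}\nabla P_0(\theta_u)+c_{1u}\nabla P_1(\theta_u)=0\qquad(u=1,\dots,K).
\end{equation}
Summing the entries in \eqref{sec} gives $\sum_uc_{zu}=1$. If $P_{1-z}=0$, then \eqref{tan} at an index with $c_{zu}\neq0$ contradicts Lemma \ref{l4}(b). So both polynomials are nonzero. By Lemma \ref{l4}(b) and \eqref{tan}, the vectors $c_0$ and $c_1$ have the same support. By Lemma \ref{l4}(c), this support is a single index $u$. Hence $c_0=c_1=e_u$, a contradiction.

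The projection therefore lies in a proper algebraic subset, which proves the claim about $c_0$ and $c_1$. Lemma \ref{l2} then gives $\theta'=\theta_u$.
\end{proof}

\subsection{The proof of Theorem \ref{t3}}

Let $\theta_u$ be the parameter of the class $U=u$. After removing a null set, we may assume that all probabilities are positive, that $(\theta_1,\dots,\theta_K)$ is general, and that both matrices $p(\cdot,z,\cdot)$ have rank $K$. The observed law is given by the arrays
\begin{equation}\label{obs}
\sum_up(u,z,a)M_z(\theta_u).
\end{equation}

\begin{proof}[Proof of (i)]
Take any full law that satisfies Assumptions \ref{a1} and \ref{a2} and has the same observed law. Let $U'$ be its confounder, with arbitrary range. By Lemma \ref{l1}, its potential outcomes take the same $m$ values. Let $\theta'(U')\in\Theta$ be its class parameter, with an arbitrary choice of $F_{zg}$ for empty strata.

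Suppose that a real function $\ell(w,s,y)$, viewed as a linear functional, annihilates every $M_z(\theta_u)$. Then $E\{\ell(W,S,Y)\mid Z=z,A\}=0$. By Lemma \ref{l1}(b) under the second law, $\ell$ annihilates $M_z\{\theta'(U')\}$ almost surely. Applying this to a finite basis of such $\ell$ shows that $\theta'(U')$ almost surely satisfies \eqref{sec} for some $c_0$ and $c_1$. By Lemma \ref{l5}, $\theta'(U')=\theta_\kappa$ for an index $\kappa=\kappa(U')$.

The observed arrays under the second law are therefore $\sum_u\pr'(\kappa=u,Z=z,A=a)M_z(\theta_u)$. Since $K\leq2dm=\dim\cP_z$, the $M_z(\theta_u)$ are linearly independent at general points. Comparison with \eqref{obs} gives $\pr'(\kappa=u,Z=z,A=a)=p(u,z,a)$. The two laws thus have the same class parameters and weights, and hence the same law of $(G,Y_z)$.
\end{proof}

\begin{proof}[Proof of (ii)]
Fix $g$. For real $\theta'\in\Theta$ and $c_0,c_1\in\mathbb R^K$, define the map into $\mathbb R^{4dm+1}$
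\[
\Phi(\theta',c_0,c_1)=\Big(\big\{M_z(\theta')-\textstyle\sum_uc_{zu}M_z(\theta_u)\big\}_{z=0,1},\ \sum_u(c_{0u}-c_{1u})\pi_g(\theta_u)\Big).
\]
It vanishes at $(\theta_1,e_1,e_1)$. A linear functional that annihilates the range of its derivative there is exactly a triple $(P_0,P_1,\epsilon)$ as in Lemma \ref{l4}(d). The derivative is therefore surjective. By the implicit function theorem, there is a smooth real curve $\{\theta'(x),c_0(x),c_1(x)\}$ through this point at $x=0$ along which $\Phi=(0,0,x)$. We choose its initial velocity to have minimum norm. The velocity then depends measurably on $(\theta_u)$ and does not depend on $p$.

Replace $\theta_1$ by $\theta'(x)$, keep the other classes, and use the weights
\[
p_x(1,z,a)=\frac{p(1,z,a)}{c_{z1}(x)},\qquad p_x(u,z,a)=p(u,z,a)-c_{zu}(x)p_x(1,z,a)\quad(u\geq2).
\]
Since \eqref{sec} holds along the curve, the arrays \eqref{obs} are unchanged; in particular, the weights still sum to one. For small $x$, all probabilities remain positive and the ranks remain $K$. We thus obtain $K$-class laws that satisfy Assumptions \ref{a1} and \ref{a2} and have the same observed law.

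It remains to show that $\Delta_g$ changes. Write $p(u,z)$ and $p(u)$ for the margins of $p$. For a polynomial $f$ on $\Theta$, its average over the new classes is
\[
\sum_up(u)f(\theta_u)+\sum_zp_x(1,z)\Big[f\{\theta'(x)\}-\sum_uc_{zu}(x)f(\theta_u)\Big].
\]
The bracket vanishes at $x=0$; let $L_zf$ be its derivative there. The last coordinate of $\Phi$ gives $L_1\pi_g-L_0\pi_g=1$.

Let $\delta(\theta)$ be the mean of $F_{1g}$ minus the mean of $F_{0g}$, and put $\tau=\pi_g\delta$. Then $\Delta_g$ is the ratio of the averages of $\tau$ and $\pi_g$. Its derivative at $x=0$ vanishes only if
\[
\Big\{\sum_zp(1,z)L_z\tau\Big\}\sum_up(u)\pi_g(\theta_u)-\Big\{\sum_zp(1,z)L_z\pi_g\Big\}\sum_up(u)\tau(\theta_u)=0.
\]
The left side is a homogeneous quadratic in the $p(u,z)$. Choose $z$ with $L_z\pi_g\neq0$. For $u\geq2$, the coefficient of $p(1,z)p(u,0)$ is $\pi_g(\theta_u)\{L_z\tau-\delta(\theta_u)L_z\pi_g\}$. We have $K\geq3$, and $\delta(\theta_2)\neq\delta(\theta_3)$ at general points. Hence this coefficient is nonzero for $u=2$ or $u=3$, and the quadratic is nonzero for almost every $p$. By Fubini's theorem, $\Delta_g$ is unidentified at almost every parameter value. Taking the union of the four exceptional sets completes the proof.
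\end{proof}

\subsection{The proof of Proposition \ref{p2}}

\begin{proof}
At almost every parameter value, the arrays \eqref{obs} span a $K$-dimensional space in each arm. Any $K$-class parameter with the same observed law, including one on the boundary, therefore has weight matrices of rank $K$ and satisfies Assumption \ref{a2}. By the proof of Theorem \ref{t3}(i), it equals the true parameter up to relabelling of the classes. The parameter space is compact and the fitted cell probabilities converge to the true ones. Hence the maximizer is consistent up to relabelling, which does not affect $\widehat\Delta_g$.

The map from parameters to cell probabilities is polynomial, so its derivative attains its maximal rank on an open set of full measure. If this rank were less than the number of free parameters, the constant rank theorem would give infinite fibres throughout that set. This contradicts uniqueness up to relabelling. The Fisher information is therefore nonsingular almost everywhere. The model is smooth and has positive cell probabilities near the true value, so asymptotic normality follows from the theorem for consistent maximum likelihood estimators \citep[Theorem 5.39]{vdV} and the delta method.
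\end{proof}

\end{document}
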